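# How Inflated Can the Degrees of Freedom of Hybrid Adaptive Splines Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Adaptive Splines choose reproducing kernel basis functions by forward stepwise regression and charge each one a fixed inflated degrees of freedom (IDF) factor. We ask how much noise $k$ steps can fit when the true function is arbitrary. The setting is the $d$-dimensional sphere, with $n$ quasi-uniform design points, independent Gaussian errors, and kernels of integer order $m\ge2$, $m>d/2$. It includes periodic cubic splines and splines on the globe. For every true function, the expected noise fitted per step is at most of order $\log\log(n/k)$, where counting subsets gives $\log(n/k)$. Once $k$ exceeds a constant, this order is attained in odd dimensions. In even dimensions the worst case is then at least of order $\log\log\log(n/k)$. As an application, GCV with an IDF equal to a large multiple of $\log\log n$ satisfies an oracle inequality along the stepwise path.

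*Key words and phrases:* Stepwise regression, splines on the sphere, inflated degrees of freedom, generalized cross-validation, iterated logarithm.

## 1 Introduction

A basis function chosen by looking at the data costs more than one degree of freedom, and adaptive spline methods must decide how much more. Friedman and Silverman (1989) and Friedman (1991) charge a constant; see also Owen (1991). In their Hybrid Adaptive Spline (HAS) procedure, Luo and Wahba (1995) charge 1.2. They motivate a small value by studying one step, on the circle, with data that are pure noise. They then use it for hundreds of steps, on the globe as well as on the line, and for very inhomogeneous true functions. A true function can steer the search, so it is natural to ask how large the cost per step can become.

Later work has mainly taken two routes. One defines the cost of a search and estimates it, often by simulation (Ye (1998), Tibshirani (2015), Wang, Zhao and Fan (2023)). The other bounds the noise over all subsets at once, which costs a logarithm per basis function. Barron, Cohen, Dahmen and DeVore (2008) treat greedy methods in this way. For exhaustive search the logarithm is real: Shen, Han and Han (2020) show that the minimax risk for cubic splines with $k\ge6$ free pieces is of order $k\log(en/k)$. Their iterated logarithmic rates require fewer pieces or a shape constraint.

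In this paper we show that forward selection pays at most an iterated logarithm, for every number of steps and every true function. We assume Gaussian errors, a quasi-uniform design on a sphere, and a kernel of order at least two. On the circle the bound is sharp when the number of steps exceeds a constant.

The reason is that the coarse part of the noise randomizes each choice and so hides the fine part from the search. Deliberate randomization is used to a similar end in objective perturbation (Chaudhuri, Monteleoni and Sarwate (2011)), in the sparse vector technique (see Dwork and Roth (2014)), and in post-selection inference (Zrnic and Jordan (2023)). Our argument is inspired by those methods, but the procedure studied here is not randomized. We also borrow the touching paraboloids of the Alexandrov–Bakelman–Pucci estimate (see Caffarelli and Cabré (1995)).

Section 2 states the results and proves the upper bound. Section 3 proves the lower bounds, and Section 4 treats the GCV stopping rule.

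## 2 The Inflated Degrees of Freedom of forward selection

### 2.1 Splines on the circle and the sphere

Let $\mathbb S$ be the unit sphere of dimension $d\ge1$, with geodesic distance and normalized surface measure. Let

$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n,$$

where the $e_i$ are i.i.d. $N(0,1)$. Other variances follow by rescaling. Nothing is assumed about $f$, which we identify with its vector of values. Put $h=n^{-1/d}$. The design $\mathcal X=\{x_i\}$ is quasi-uniform: its points are at least $c_0h$ apart, and every point of $\mathbb S$ is within $C_0h$ of one of them.

In terms of orthonormal spherical harmonics, the kernel is

$$R(x,t)=\sum_{\ell\ge1}\lambda_\ell\sum_iY_{\ell i}(x)Y_{\ell i}(t),\qquad \lambda_\ell\asymp\ell^{-2m},$$

where $m\ge2$ is an integer and $m>d/2$. The periodic cubic kernel of Luo and Wahba has $(d,m)=(1,2)$. The kernel from Wahba (1981) that they use on the globe has $(d,m)=(2,2)$. Put $\nu=2m-d/2$, so that $\nu\ge5/2$.

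Positive constants $c,C$ depend only on $d,m,c_0,C_0$ and the bounds on $\ell^{2m}\lambda_\ell$, and may change from line to line. We write $|\cdot|$ for Euclidean and Hilbert norms, and $\|\cdot\|_s$ for the norm of the Sobolev space $H^s(\mathbb S)$.

Let $R_t=n^{-1/2}(R(x_i,t))_{i\le n}$. Let $S_j$ be the span of $\mathbf 1,R_{t_1},\dots,R_{t_j}$, and $P_j$ the projection onto it. At step $j$, HAS takes as its knot $t_j$ the design point maximizing $|Z_j(t)|$, where

$$Z_j(t)=\frac{\langle y,(I-P_{j-1})R_t\rangle}{|(I-P_{j-1})R_t|}.\tag{1}$$

Points with $R_t\in S_{j-1}$ are not eligible, and ties go to the smallest index.

### 2.2 The worst case IDF

The loss of the least squares fit is $|P_ky-f|^2=|(I-P_k)f|^2+|P_ke|^2$. The last term is the fitted noise, and its mean would be $k+1$ for fixed knots. We therefore define

$$\mathrm{IDF}(k)=\sup_f\frac1k\,E\,|(P_k-P_0)e|^2 .$$

For $f=0$ and $k=1$, the expectation is the quantity studied by Luo and Wahba, apart from the intercept. The covariance definition of degrees of freedom has an additional cross term, which can be unbounded under subset selection (Janson, Fithian and Hastie (2015)). To handle cross terms in Section 4, we bound the larger quantity

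$$X_k=\text{squared length of the projection of }e\text{ onto }S_k+\mathrm{span}\{f\}.$$

For $j\ge2$, let the *parent* $p(j)<j$ be the first index of an earlier knot nearest to $t_j$, and let $\delta_j=\mathrm{dist}(t_j,t_{p(j)})$. Put $p(1)=0$ and $\delta_1=\pi$. Define

$$\Omega_k=\sum_{j=2}^k\log\Big(2+\big|\log_2(\delta_j/\delta_{p(j)})\big|\Big),\qquad \mathrm{LL}(x)=\log\log(16x).$$

Note that $\Omega_k$ is computed from the selected knots alone.

**Theorem 2.2.1** Under the assumptions of Section 2.1, there are constants $\theta,C>0$ such that, for every $f$ and $1\le k<n$,

$$E\exp(\theta X_k-2\Omega_k)\le C^k,\qquad \Omega_k\le Ck\,\mathrm{LL}(n/k).\tag{2}$$

Consequently, with probability at least $1-\alpha$,

$$X_k\le C\{k+\Omega_k+\log(1/\alpha)\}\quad\text{for all }1\le k<n.\tag{3}$$

**Theorem 2.2.2** Under the same assumptions, $\mathrm{IDF}(k)\le C\,\mathrm{LL}(n/k)$ for $1\le k<n$. There is a constant $k_0$ such that, for $k_0\le k<n$,

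$$\mathrm{IDF}(k)\ge\begin{cases}c\,\mathrm{LL}(n/k),& d\text{ odd},\\ c\log\{1+\mathrm{LL}(n/k)\},& d\text{ even}.\end{cases}$$

### 2.3 A Gaussian field

We use the following published result, as well as the Gaussian inequalities of Borell, Dudley and Sudakov (Ledoux and Talagrand (1991), Chapters 3 and 11).

**Theorem** (zeros lemma; see Hangelbroek, Narcowich and Ward (2012)) Let $s>d/2$ be an integer. Suppose $g\in H^s$ vanishes on a set that comes within $\rho$ of every point of $\mathbb S$, where $\rho$ is below a constant. Then $\|g\|_i\le C\rho^{s-i}\|g\|_s$ for $0\le i\le s$.

If $W$ is a standard Gaussian process on a Hilbert space $\mathbb H$, each linear functional $\lambda$ of $W$ can also be evaluated at points $w\in\mathbb H$. For a finite family $\mathcal F$ of such functionals,

$$\mathrm{Var}(\lambda\mid\mathcal F)=\sup\{\lambda(w)^2:\ |w|\le1,\ \text{all members of }\mathcal F\text{ vanish at }w\}.\tag{4}$$

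The next two propositions are proved in the Appendix.

**Proposition 2.3.1** For $n$ above a constant, there is such a process $W$, whose coordinates include $e$ and a further variable $\zeta$, and a linear map $w\mapsto g_w$ from $\mathbb H$ to $H^{2m}$, with the following properties.

(a) We have $\|g_w\|_{2m}\le C|w|$, and every $g\in H^{2m}$ equals $g_w$ for some $w$ with $|w|\le C\|g\|_{2m}$. The field $G=g_W$ has $C^2$ paths, and

$$G(t)=\langle e,(I-P_0)R_t\rangle+\zeta,\qquad t\in\mathcal X.$$

(b) There is $c_1>0$ such that, for any $k\le c_1n$ design points, some $w$ has $|w|\le Ck^{2m/d}$, $\zeta(w)\ge c$, $0\le g_w\le1$, and $g_w=0$ within distance $ck^{-1/d}$ of those points.

(c) The vectors $R_t$ at any $k\le c_1n$ design points, together with $\mathbf 1$, are linearly independent.

We decrease $c_1$ so that $c_1n\ge1$ makes $n$ large enough for this proposition.

For each radius $r=2^{-l}\le\pi/20$, fix a maximal $r$-separated subset of $\mathbb S$. The closed balls of radius $r$ about its points are the *cells* of level $l$. They cover $\mathbb S$ with bounded overlap. Fix an enumeration of all cells.

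For a cell $Q$ with center $o$, let $2Q$ be the concentric ball of twice the radius. Use the coordinate $u$ defined by $t=\exp_o(ru)$, and put

$$g_Q(u)=r^{-\nu}g(\exp_o(ru)).$$

Let $\Pi$ be the $L_2$ projection, on the unit ball, onto polynomials of degree at most $2m$. Let $\|\cdot\|_{C^2}$ be the supremum over that ball of the absolute value, the norm of the gradient, and the operator norm of the Hessian.

**Proposition 2.3.2** For $g\in H^{2m}$, summing over the cells of all levels,

$$\sum_Q\|g_Q-\Pi g_Q\|_{C^2}^2\le C\|g\|_{2m}^2 .$$

Also $E\|G_Q-\Pi G_Q\|_{C^2}^2\le C$ for every cell $Q$.

Finally, enlarge $W$ by independent standard Gaussian polynomials $\omega_Q$ of degree at most $2m$, one for each cell. They do not affect $G$.

### 2.4 Reproducing the stepwise path

Fix $k\le c_1n$ and a path $\pi=(t_1,\dots,t_k)$. Let $r_j=2^{-l_j}\in(\delta_j/40,\delta_j/20]$, and let $Q_j$ be the first cell of level $l_j$ containing $t_j$. Call $i$ *open at step $j$* if $p(i)<j\le i$.

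**Proposition 2.4.1** The ball $2Q_j$ contains no earlier knot. If $i<j$ and $2Q_i$ meets $2Q_j$, then $r_j<r_i$ and $p(j)\ge i$. In particular the cells $Q_j$ are distinct, and indices open at the same step have disjoint doubled cells.

*Proof:* The ball $2Q_j$ lies within $0.15\delta_j$ of $t_j$, which gives the first claim. If the two balls meet, then

$$\delta_j\le\mathrm{dist}(t_i,t_j)\le0.15(\delta_i+\delta_j).$$

Hence $\delta_j<\delta_i/5$ and $r_j<r_i$. Moreover $\mathrm{dist}(t_{p(j)},t_i)\le\delta_j+0.15(\delta_i+\delta_j)<\delta_i$, which excludes $p(j)<i$. ■

Let $u_j$ be the coordinate of $t_j$ in $Q_j$, and define

$$a_j=\Pi G_{Q_j}+\omega_{Q_j},\qquad b_j=\text{the first order Taylor polynomial of }G_{Q_j}\text{ at }u_j .$$

Polynomials are identified with their coefficient vectors. Form the *list*

$$\zeta,\ a_1,\ b_1,\ (a_i:p(i)=1),\ b_2,\ (a_i:p(i)=2),\ \dots,\ b_k,\tag{5}$$

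ordering each group by the enumeration of cells. For fixed $\pi$, the list is a Gaussian vector. Let $V_j$ be the conditional covariance matrix of $b_j$ given the preceding entries.

**Proposition 2.4.2** For every path, $\prod_j\det V_j\ge c^k$.

*Proof:* First leave $\zeta$ out of the list. Fix a smooth $\chi$ that equals 1 for $|u|\le3/2$ and is supported in $|u|<2$. For an affine function $b$, let $\psi$ be supported in $2Q_j$ with $\psi_{Q_j}=\chi b$. Then $\|\psi\|_{2m}\le C|b|$.

Choose $w$ with $g_w=\psi$ as in Proposition 2.3.1(a). For every $i$ with $p(i)<j$, set its $\omega_{Q_i}$ coordinate equal to $-\Pi\psi_{Q_i}$. This coordinate is zero unless $Q_i$ meets $2Q_j$. In that case $r_i\ge r_j$ by Proposition 2.4.1, and the coordinate has norm at most $C(r_j/r_i)^\nu|b|$. There are boundedly many such cells at each level, so $|w|\le C|b|$.

All entries preceding $b_j$ vanish at $w$, while $b_j(w)=b$. By (4), the conditional covariance of $b_j$ is at least $cI$.

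Now restore $\zeta$. For an entry $b$ preceded by the entries $\mathcal F$ other than $\zeta$,

$$\det\mathrm{Cov}(b\mid\mathcal F,\zeta)=\det\mathrm{Cov}(b\mid\mathcal F)\,\frac{\mathrm{Var}(\zeta\mid\mathcal F,b)}{\mathrm{Var}(\zeta\mid\mathcal F)}.$$

These ratios are at most one. Their product over the whole list is the variance of $\zeta$ given all other entries, so it suffices to bound that variance below by $c^k$.

Take $w$ from Proposition 2.3.1(b) for the points $t_1,\dots,t_k$, and cancel every $a_i(w)$ through the $\omega_{Q_i}$ coordinate as before. Only cells with $r_i\ge ck^{-1/d}$ need a correction, and each correction has norm at most $Ck^{\nu/d}$. By (4), the variance is at least $ck^{-C}$, which suffices. ■

For the path actually selected, let $s_j=\pm1$ be the sign of $Z_j(t_j)$, with $s_j=1$ at zero. Put

$$N_j=\|G_{Q_j}-a_j\|_{C^2},\qquad K_j=\lfloor N_j\rfloor+1 .$$

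The center of $Q_j$ is within $41r_j$ of $t_{p(j)}$. Given that knot and $l_j$, the cell is therefore specified by a *position*, an integer at most $C$. The root cell also has at most $C$ possible positions.

The *code* $\tau$ of the run is the rooted tree given by $p$, with children ordered by their cells. Each node $v$ is labelled by its level, position, sign and $K_v$. The code records neither the knots nor the order in which they were selected.

Fix a code $\tau$ and a compatible path $\pi$, so that $s_j$ and $K_j$ are constants. Let $A_{\tau,\pi}$ be the event that the run has this code and path. Define

$$\xi_j=\text{the first order Taylor polynomial of }G_{Q_j}-a_j+s_jK_j|u|^2\text{ at }u_j .$$

On $A_{\tau,\pi}$ we have $|\xi_j|\le CK_j$. Let $\eta_j$ be the innovation of $a_j$ in (5), that is, $a_j$ minus its conditional mean given the preceding entries, multiplied by the inverse square root of its conditional covariance. That covariance is nonsingular because of $\omega_{Q_j}$. Put

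$$\Phi_{\tau,\pi}=\big(\zeta,(\eta_v,\xi_v)_{v\in\tau}\big),$$

with entries indexed by the nodes of $\tau$ rather than by time. The next proposition is what allows us to avoid counting paths.

**Proposition 2.4.3** For given $f$ and $\tau$, there are disjoint Borel sets $D_\pi$, all contained in $\{|\xi_v|\le CK_v\text{ for every }v\}$, such that $\Phi_{\tau,\pi}\in D_\pi$ on $A_{\tau,\pi}$.

*Proof:* We describe a Borel procedure that, on $A_{\tau,\pi}$, recovers $\pi$ from $f$, $\tau$ and $\Phi_{\tau,\pi}$. We then take $D_\pi$ to be the set of inputs in the stated region for which it returns $\pi$.

Suppose we know $t_1,\dots,t_{j-1}$, their nodes, the cells of the open nodes, and all entries of (5) before $b_j$. This holds for $j=1$, since $\tau$ gives $Q_1$, and then $\zeta$ and the root's $\eta$ give $a_1$. In particular we know $\zeta$ and $G(t_i)$ for $i<j$.

The vector $(P_{j-1}-P_0)R_t$ is a known combination of the $(I-P_0)R_{t_i}$ with $i<j$. Thus (1) has the form

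$$Z_j(t)=\{G(t)+M_j(t)\}/\sigma_j(t),\tag{6}$$

where $M_j$ and $\sigma_j>0$ are known. On the cell of each open node $i$, form the known function

$$\Gamma_i=r_i^\nu\big(a_i+\xi_i-s_iK_i|u|^2\big).$$

The function $s_i(G_{Q_i}-a_i)+K_i|u|^2$ is convex, and its tangent at $u_i$ is $s_i\xi_i$. Hence $s_i\Gamma_i\le s_iG$ on $Q_i$, with equality at $t_i$. For eligible $t\in Q_i$, it follows that

$$s_i\{\Gamma_i(t)+M_j(t)\}/\sigma_j(t)\le|Z_j(t)|,$$

with equality when $i=j$ and $t=t_j$.

Maximize the left side over the open nodes and their eligible design points. The point $t_j$ is a maximizer, and every maximizer also maximizes $|Z_j|$. So the maximizer of smallest index is $t_j$. Its node is identified because the open cells are disjoint.

We now compute $b_j$ from $\xi_j$ and $a_j$. The knot $t_j$ and the labels give the cells of its children. Their $a_i$ are recovered in order from their $\eta_i$, since the conditional means and covariances involve only cells and knots already found. This completes the induction. ■

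### 2.5 Proof of the upper bound

*Proof of Theorem 2.2.1:* If $k>c_1n$, the first part of (2) follows from $X_k\le|e|^2$, for any $\theta\le1/4$. Let $k\le c_1n$, and fix $\tau$ and $\pi$.

Define $X_k$ and $N_j$ on the whole probability space by using this fixed path, and put

$$\Psi=\Big(X_k+\sum_jN_j^2\Big)^{1/2}.$$

This is a seminorm of $W$. The cells are distinct, so Propositions 2.3.1(a) and 2.3.2 give $\Psi(w)\le C|w|$ and $E\Psi^2\le Ck$. By Borell's inequality, $\Psi-E\Psi$ is sub-Gaussian with a bounded parameter. Hence $E\exp(2\theta\Psi^2)\le C^k$ for a small constant $\theta$.

Let $z$ be the standard Gaussian vector of all innovations in (5). Write $W=W'+W''$, where $W'=E(W\mid z)$. Then $|W'|=|z|$, and $W''$ is independent of $z$. We have

$$\Psi(W)^2\le C|z|^2+2\Psi(W'')^2,$$

and Jensen's inequality gives $E e^{2\theta\Psi(W'')^2}\le Ee^{2\theta\Psi(W)^2}$. After decreasing $\theta$,

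$$E(e^{\theta\Psi^2}\mid z)\le C^ke^{|z|^2/4}.\tag{7}$$

The map from $z$ to $\Phi_{\tau,\pi}$ is affine, and block triangular in the order (5). Its Jacobian is $\prod_j(\det V_j)^{1/2}\ge c^k$. On $A_{\tau,\pi}$ we have $N_j\ge K_j-1$ and $\Phi_{\tau,\pi}\in D_\pi$. So (7) and a change of variables give

$$E(e^{\theta X_k};A_{\tau,\pi})\le C^k\prod_ve^{-\theta(K_v-1)^2}\int_{D_\pi}e^{-(\zeta^2+|\eta|^2)/4}\,d\zeta\,d\eta\,d\xi .$$

The integrand does not depend on $\pi$, and the sets $D_\pi$ are disjoint. Each $\xi_v$ has dimension $d+1$, and $\eta$ has dimension at most $Ck$. Summing over $\pi$ gives

$$E(e^{\theta X_k};\ \text{the code is }\tau)\le C^k\prod_vK_v^{d+1}e^{-\theta(K_v-1)^2}.\tag{8}$$

On this event,

$$e^{-2\Omega_k}\le\prod_{v\ne\text{root}}(1+|l_v-l_{p(v)}|)^{-2}.$$

Multiply (8) by the right side and sum over codes. There are at most $4^k$ ordered trees, and the root level is fixed. The sums over positions, signs, levels and $K_v$ each contribute at most a constant per node. This proves the first part of (2). Markov's inequality at level $\alpha e^{-k}$, summed over $k$, gives (3).

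It remains to bound $\Omega_k$. Put $J_j=1+\log_2(\delta_j/(c_0h))\ge1$. Knots with $\delta_j\ge\rho$ are $\rho$-separated, so the $i$-th largest $\delta_j$ is at most $Ci^{-1/d}$. Therefore

$$\sum_jJ_j^2\le Ck\log^2(16n/k).$$

By the same packing argument, a knot $i$ has boundedly many children with $\delta_j$ in any one dyadic range. Hence at most $CJ_i$ of its children have $\delta_j\le\delta_i$, and these satisfy $|\log_2(\delta_j/\delta_i)|\le J_i$. The other children satisfy $|\log_2(\delta_j/\delta_i)|\le J_j$. It follows that

$$\sum_{j\ge2}|\log_2(\delta_j/\delta_{p(j)})|\le Ck\log^2(16n/k),$$

and concavity of the logarithm finishes the proof. ■

The upper bound in Theorem 2.2.2 follows from (2) by Jensen's inequality.

## 3 True functions that inflate the degrees of freedom

For the lower bounds we use a strong signal to place tight clusters of knots. The subsequent search then has many scales to choose from around each cluster.

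**Proposition 3.1** Let $t_1,\dots,t_{k'}$ be any distinct design points, with $k'\le\min(k,c_1n-1)$. Continue this path to step $k$ by forward selection with $y=e$. For the resulting projection, $k\,\mathrm{IDF}(k)\ge E|(P_k-P_0)e|^2$.

*Proof:* Let $v_1,\dots,v_{k'}$ be the orthonormal vectors obtained from $R_{t_1},\dots,R_{t_{k'}}$ by Gram–Schmidt after $\mathbf 1$. Take $f=\sum_jA^{k'+1-j}v_j$.

Suppose the first $j-1$ choices are as prescribed. As $A\to\infty$, $A^{j-k'-1}|Z_j(t)|$ tends to the absolute cosine between $v_j$ and $(I-P_{j-1})R_t$. This is one at $t_j$, and smaller elsewhere by Proposition 2.3.1(c). So for each $e$, the first $k'$ choices are as prescribed once $A$ is large. After that $f\in S_{k'}$, and the scores depend only on $e$. Apply Fatou's lemma. ■

The bound in this proposition is at least $k'$. Thus $\mathrm{IDF}(k)\ge c$ for $k\ge k_0$, and we may assume that $n/k$ is large.

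A *cluster* consists of all design points within $Bh$ of a design point $o$. Take the constant $B\ge2C_0$ so large that, in normal coordinates at $o$, a polynomial of degree at most $\nu$ is bounded on $|x|\le Bh$ by twice its largest absolute value on the cluster. This is possible by Markov's inequality for polynomials. Put

$$\phi(r)=r^\nu\quad(d\text{ odd}),\qquad \phi(r)=r^\nu\sqrt{\log(r/h)}\quad(d\text{ even}).$$

**Proposition 3.2** If $g\in H^{2m}$ vanishes on the cluster at $o$, and $r=\mathrm{dist}(t,o)\in[2Bh,1]$, then $|g(t)|\le C\phi(r)\|g\|_{2m}$.

*Proof:* Using normal coordinates and a fixed cutoff, regard $g$ as a function on $\mathbb R^d$. Let $q=\lfloor\nu\rfloor$. Let $T$ be the Taylor polynomial of degree $q$ at 0 of the part of $g$ with frequencies at most $1/h$. For $r\ge2h$ and $|x|\le r$, Fourier inversion and the Cauchy–Schwarz inequality bound $|g(x)-T(x)|^2$ by $C\|g\|_{2m}^2$ times

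$$\int_0^{1/r}(rs)^{2q+2}\frac{ds}{s^{2\nu+1}}+\int_{1/r}^{1/h}(rs)^{2q}\frac{ds}{s^{2\nu+1}}+\int_{1/h}^\infty\frac{ds}{s^{2\nu+1}}.$$

This is at most $C\phi(r)^2$, because $q=\nu$ exactly when $d$ is even. Taking $r=Bh$ shows that $|T|\le Ch^\nu\|g\|_{2m}$ on the cluster, and hence on $|x|\le Bh$. Therefore $|T(x)|\le Ch^\nu(r/h)^q\|g\|_{2m}\le Cr^\nu\|g\|_{2m}$ for $|x|\le r$. ■

*Proof of the lower bounds in Theorem 2.2.2:* Let $\rho$ be a large constant multiple of $k^{-1/d}$, and take $k_0$ large enough that $\rho$ is small. Let $o_1,\dots,o_N$ be a maximal $4\rho$-separated subset of $\mathcal X$, and let $\mathcal T$ be the union of their clusters. Then $N\asymp k$ and $k'=\#\mathcal T\le k/2$. Every point of $\mathbb S$ is within $5\rho$ of $\mathcal T$. We apply Proposition 3.1 with these initial knots.

For design points with $r=\mathrm{dist}(t,o_i)\in[2Bh,\rho]$, put

$$U(t)=\langle e,(I-P_{k'})R_t\rangle/\phi(r),$$

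and let $U_i^*$ be the maximum of $|U(t)|$ over those points.

*Step 1: the selected basis functions fit as much noise as these maxima.* If $v\perp S_{k'}$, Proposition 2.3.1(a) extends $t\mapsto\langle v,R_t\rangle$ from $\mathcal X$ to a function $g$ that vanishes on $\mathcal T$ and has $\|g\|_{2m}\le C|v|$. By Proposition 3.2, $|(I-P_{k'})R_t|\le C\phi(r)$.

For $k'<j\le k$, take $v=(P_{j-1}-P_{k'})e$. Then

$$\phi(r)U(t)=\langle e,(I-P_{j-1})R_t\rangle+g(t).$$

By the choice of $t_j$, the first term has absolute value at most $C\phi(r)|Z_j(t_j)|$. Let $\chi_i$ be a smooth cutoff at scale $\rho$, equal to 1 within $\rho$ of $o_i$ and zero beyond $2\rho$. Proposition 3.2, applied to $\chi_ig$, gives

$$U_i^*\le C|Z_j(t_j)|+C\|\chi_ig\|_{2m}.$$

By the product rule and the zeros lemma,

$$\sum_i\|\chi_ig\|_{2m}^2\le C\sum_{s=0}^{2m}\rho^{2s-4m}\|g\|_s^2\le C|v|^2 .$$

Now square the bound on $U_i^*$, sum over $i$, and average over the $k-k'\ge N$ values of $j$. Since $\sum_jZ_j(t_j)^2=|(P_k-P_{k'})e|^2$, we obtain

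$$\sum_i(U_i^*)^2\le C|(P_k-P_{k'})e|^2.\tag{9}$$

*Step 2: the maxima are large.* Note that $\phi(r)U(t)$ is the residual of $G(t)$ given $G|_{\mathcal T}$ and $\zeta$. Define $\tilde U$ in the same way, without conditioning on $\zeta$. By (4) and Proposition 3.2, $\mathrm{Var}\,\tilde U(t)\le C$. Hence $\tilde U-U$ is a single standard normal variable times a bounded deterministic function of $t$.

Fix $i$. We construct design points $z_l$ and functions $\psi_l$ with $\|\psi_l\|_{2m}\le C$, such that $\psi_l$ vanishes on $\mathcal T$ and at all earlier $z_{l'}$, and $\psi_l(z_l)=\phi(r)$ for $r=\mathrm{dist}(z_l,o_i)$.

For odd $d$, take $z_l$ with $r\in[8^lBh,2\cdot8^lBh]$, for $l\ge1$ and as long as $r\le\rho/2$. Let $\psi_l$ be a smooth bump about $z_l$ of radius $r/4$ and height $r^\nu$. This gives $J\asymp\log(n/k)$ points.

For even $d$, take $z_l$ with $L=\log(r/h)\in[8^l,2\cdot8^l]$, for $l$ above a constant and as long as $2L\le\log(\rho/h)$. Use normal coordinates at $o_i$ with $z_l$ on the positive first axis, and put

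$$\psi_l(x)=L^{1/2}x_1^\nu\,\vartheta\big(L^{-1}\log(|x|/h)\big),$$

where $\vartheta$ is smooth, supported in $(1/2,2)$, and $\vartheta(1)=1$. Since $2m>\nu$, every nonzero term in a derivative of order $2m$ differentiates $\vartheta$. These derivatives are therefore at most $CL^{-1/2}|x|^{-d/2}$, on an annulus of logarithmic width $3L/2$. By Poincaré's inequality, $\|\psi_l\|_{2m}\le C$. This gives $J\asymp\log\log(n/k)$ points.

In both cases (4) shows that $\mathrm{Var}\{\tilde U(z_l)-\tilde U(z_{l'})\}\ge c$ for $l\ne l'$. Sudakov's inequality then gives $EU_i^*\ge c\sqrt{\log J}-C$. Combining this with (9) and Proposition 3.1 proves the theorem. ■

## 4 Application to the GCV stopping rule

Luo and Wahba compared GCV in simulations with the number of basis functions that minimizes the true error. Theorem 2.2.1 gives a theoretical version of that comparison. Let $\Lambda$ be the IDF factor, and put

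$$D_k=1+k\Lambda,\qquad L_k=|P_ky-f|^2,\qquad \mathrm{GCV}(k)=\frac{|y-P_ky|^2}{(1-D_k/n)^2}.$$

Let $\hat k$ minimize GCV over $0\le k\le q$, where $D_q\le n/2$.

**Theorem 4.1** Under the assumptions of Section 2.1, there is a constant $C_1$ with the following property. If $\Lambda\ge C_1\mathrm{LL}(n)$, then for every $f$, with probability at least $1-\alpha-2e^{-cn}$,

$$L_{\hat k}\le\min_{0\le k\le q}\{12L_k+26D_k\}+C\log(e/\alpha).$$

*Proof:* Put $\Delta=C\log(e/\alpha)$. By Theorem 2.2.1, the inequality $X_0\le X_1$, and a chi-square tail bound, with the stated probability

$$8X_k\le D_k+\Delta\ \text{ for all }k,\qquad n/2\le|e|^2\le2n .$$

Since $P_ky-f\in S_k+\mathrm{span}\{f\}$, we have $2|\langle e,P_ky-f\rangle|\le L_k/2+2X_k$. Hence

$$L_k/2-2X_k\le|y-P_ky|^2-|e|^2\le3L_k/2+2X_k .$$

The factor $(1-D_k/n)^{-2}$ lies between $1+2D_k/n$ and $1+6D_k/n\le4$. Therefore

$$L_k/2-\Delta\le\mathrm{GCV}(k)-|e|^2\le6L_k+13D_k+\Delta .$$

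Use the left inequality at $\hat k$ and the right one at $k$. ■

The proof is unchanged if $P_ky$ is replaced throughout by any fit in $S_k$, such as the penalized fit used at the end of HAS.

## 5 Discussion

In the setting of Section 2.1, no constant IDF bounds the fitted noise for all true functions, but the necessary growth is very slow. By (3), a constant suffices whenever the observed $\Omega_k/k$ is bounded. The true functions of Section 3 have very large amplitudes, and we do not claim that they are typical. Our constants are not explicit, so the results do not decide between values such as 1.2 and 3.

The upper bound uses the selection rule only through the form (6). It therefore also holds for orthogonal matching pursuit, and for rules that impose a minimum distance between knots. Theorem 4.1 compares the stopped fit with the other fits on the stepwise path. It does not compare it with the best subset, which forward selection may miss.

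Several questions remain open here. In even dimensions, including the globe, we have only placed the worst case between a triple and a double logarithm. We have not determined whether the cost per step is bounded when $f=0$. Linear splines are excluded because their field has no second derivatives. Kernels on an interval with boundary, and very irregular designs, would also need further arguments.

## Appendix: Proofs of the propositions in Section 2.3

*Proof of Proposition 2.3.1:* Write $\|g\|_{\mathcal X}^2=n^{-1}\sum_ig(x_i)^2$. We use the sampling inequalities

$$\|g\|_{\mathcal X}\le C(\|g\|_0+h^m\|g\|_m),\qquad \|g\|_0\le C(\|g\|_{\mathcal X}+h^m\|g\|_m).\tag{10}$$

The first is Sobolev's inequality on balls of radius $h$. The second is the zeros lemma applied to $g-\sum_ig(x_i)\chi_i$, where the $\chi_i$ are disjoint bumps of height one and radius $ch$ about the $x_i$.

(a) For $\beta\in\mathbb R^n$, let $\mu$ be the measure with mass $\beta_i$ at $x_i$. Let $\varphi=\sum_i\beta_iR(\cdot,x_i)$, with design average $\bar\varphi$, and put

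$$M=\|\mu\|_{-2m},\qquad V=\|\varphi-\bar\varphi\|_{\mathcal X}+\Big|\sum_i\beta_i\Big| .$$

We show that $M\asymp V$. This is an inequality of Marcinkiewicz–Zygmund type, of the kind studied by Hangelbroek, Narcowich and Ward (2012).

The harmonic expansion gives $M\asymp\|\varphi\|_0+|\sum_i\beta_i|$ and $\|\varphi\|_m^2\asymp\sum_i\beta_i\varphi(x_i)$. Testing $\mu$ against $\sum_i\beta_i\chi_i$ gives $|\beta|\le Ch^{d/2-2m}M$. Hence $h^{2m}\|\varphi\|_m^2\le CM\|\varphi\|_{\mathcal X}$. The first part of (10) now gives $\|\varphi\|_{\mathcal X}\le CM$, and so $V\le CM$.

Splitting $\varphi(x_i)=(\varphi(x_i)-\bar\varphi)+\bar\varphi$ and using $|\bar\varphi|\le CM$, we also get $h^{2m}\|\varphi\|_m^2\le CMV$. Since $\varphi$ has integral zero, $\|\varphi\|_0\le\|\varphi-\bar\varphi\|_0$. The second part of (10), applied to $\varphi-\bar\varphi$, gives

$$M\le C(V+\sqrt{MV}+h^mM).$$

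Thus $M\le CV$ for small $h$.

Let $\mathcal A(v,\zeta')$ be the vector of values $\langle v,(I-P_0)R_t\rangle+\zeta'$, $t\in\mathcal X$. Then $|\mathcal A^*\beta|\asymp V$. Let $\mathcal E$ be the extension from $\mathcal X$ with least $H^{2m}$ norm. The norm $\|\mathcal E\,\cdot\,\|_{2m}$ on $\mathbb R^n$ has dual norm $M$. By duality, $\mathcal A$ is onto and its quotient norm is equivalent to this norm.

Take $\mathbb H=\mathbb R^n\times\mathbb R\times\{g\in H^{2m}:g|_{\mathcal X}=0\}$, and for $w=(v,\zeta',g)$ put $g_w=\mathcal E\mathcal A(v,\zeta')+g$. This has the stated norm properties. Since $H^{2m}$ embeds in the Hölder space $C^{2,1/4}$, Dudley's theorem gives $C^2$ paths.

(b) The matrix $\Sigma=(R(x_i,x_j))$ is positive definite, because a nonzero discrete measure cannot annihilate all nonconstant harmonics. Put $\gamma=\Sigma^{-1}\mathbf 1/(\mathbf 1'\Sigma^{-1}\mathbf 1)$. Then $\zeta(w)=\sum_i\gamma_ig_w(x_i)$ for every $w$.

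Let $Ig=a+\sum_i\beta_iR(\cdot,x_i)$, with $\sum_i\beta_i=0$, be the spline interpolating $g$ on $\mathcal X$. Then $\sum_i\gamma_ig(x_i)=a=\int Ig$. The minimum seminorm property of splines and the zeros lemma give, for small $h$,

$$\Big|\sum_i\gamma_ig(x_i)-\int g\Big|\le\|Ig-g\|_0\le Ch^m\|g\|_m .$$

Choose $2k$ disjoint balls of radius $2\rho$, where $\rho=ck^{-1/d}$. At least $k$ of them miss the given points. Let $g$ be a sum of bumps of height one and radius $\rho$, centered in $k$ such balls. Then $\int g\ge c$ and $\|g\|_s\le C\rho^{-s}$ for $s\le2m$. So $\sum_i\gamma_ig(x_i)\ge c/2$ when $k\le c_1n$, and (a) supplies $w$.

(c) In any nontrivial linear relation among $\mathbf 1$ and the $R_{x_i}$, the coefficients of the $R_{x_i}$ are a nonzero multiple of $\gamma$. By (b), $\gamma$ is not supported on $k\le c_1n$ points. ■

*Proof of Proposition 2.3.2:* Let $v_Q=g_Q-\Pi g_Q$, for a cell of radius $r=2^{-l}$. Scaling and the Bramble–Hilbert lemma give, on the unit ball,

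$$\|v_Q\|_{H^s}\le Cr^{s-2m}\|g\|_{H^s(Q)},\qquad s=0,\ 2m,\ 2m+1.\tag{11}$$

The Gagliardo–Nirenberg inequality gives

$$\|v_Q\|_{C^2}\le C\|v_Q\|_{L_2}^{1-\kappa}\|v_Q\|_{H^{2m}}^\kappa,\qquad \kappa=\frac{2+d/2}{2m}<1 .$$

Suppose first that $g$ contains only harmonics of degrees $\ell$ with $2^i\le\ell+1<2^{i+1}$. If $i\ge l$, use the last inequality, Hölder's inequality, and $2m(1-\kappa)=\nu-2\ge1/2$. If $i<l$, use (11) with $s=2m+1$. Since the cells of one level have bounded overlap, both cases give

$$\Big(\sum_{Q\text{ of level }l}\|v_Q\|_{C^2}^2\Big)^{1/2}\le C2^{-|i-l|/2}\|g\|_{2m}.$$

For general $g$, sum over these orthogonal frequency bands and apply Young's convolution inequality. This proves the first claim.

By (11) with $s=2m$, the map $w\mapsto(g_w)_Q-\Pi(g_w)_Q$ is bounded from $\mathbb H$ to $C^{2,1/4}$, uniformly in $Q$. The derivatives of $G_Q-\Pi G_Q$ of order at most two thus have bounded variances, and their increments have variance at most $C|u-u'|^{1/2}$. The inequalities of Dudley and Borell give the second claim. ■
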